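# THE CRITICAL CONFINING FORCE FOR ERGODICITY AND ESTIMATION IN STOCHASTIC DAMPING HAMILTONIAN SYSTEMS WITH CONSTANT COEFFICIENTS.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cattiaux, León and Prieur study their recursive estimators under the condition that the inward radial force exceeds some $v>0$ at infinity. We ask how small $v$ may be when the damping $c$ and the noise $\sigma$ are constant matrices, with $c+c^T$ and $\sigma$ positive definite. Every $v>0$ guarantees ergodicity if and only if $c$ is symmetric or $\sigma^2$ is proportional to $c+c^T$. In all other cases we construct a transient system satisfying their hypothesis. The critical value of $v$ has the order of the product of the distances to these two cases, uniformly on compact sets of coefficients (which in dimension two must avoid scalar $c$). For potentials with fixed derivative bounds and a fixed starting point, the recursive density estimator is uniformly almost root-$n$ above a multiple of this product. Below a smaller multiple, there are such classes on which neither the density nor the drift can be estimated uniformly consistently, even among exponentially ergodic systems.

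*MSC 2020:* 60J60, 62M05, 62G07, 82C31.

*Keywords:* hypoelliptic diffusion, drift condition, transience, ratchet effect, recursive estimation, minimax lower bound.

## 1. INTRODUCTION.

Consider the position and velocity $Z_t=(X_t,Y_t)\in\mathbb R^{2d}$ of a particle obeying
$$dX_t=Y_t\,dt,\qquad dY_t=\sigma\,dW_t-(cY_t+\nabla V(X_t))\,dt.\tag{1.1}$$
Cattiaux, León and Prieur (2015) estimate the characteristics of such systems from short bursts of positions. For the invariant density they use, with equal bandwidths for simplicity,
$$\hat p_n(x,y)=\frac1n\sum_{i=1}^n\frac1{b_i^{2d}}\,K\Big(\frac{x-X_i}{b_i},\frac{y-(X_{i+h_i}-X_i)/h_i}{b_i}\Big).\tag{1.2}$$
They reach the rate $n^{-\vartheta}$ for every $\vartheta<1/2$, which leaves little to gain. We examine instead how weak the confinement can be. Their Hypothesis $\mathcal H_1$, also used in Cattiaux, León and Prieur (2014), requires only
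$$v(V):=\liminf_{|x|\to\infty}\frac{x\cdot\nabla V(x)}{|x|}>0,\tag{1.3}$$
together with regularity and ellipticity. It is stated there to imply positive recurrence and exponential mixing. We show that this fails even for constant $c$, and we find the size that $v(V)$ must have.

Let $c_s$ and $c_a$ be the symmetric and antisymmetric parts of $c$, let $a=\sigma^2/2$, and put
$$\omega=\|c_s^{-1/2}c_a\,c_s^{-1/2}\|,\qquad \delta=\min_{T>0}\|a^{1/2}-(Tc_s)^{1/2}\|_{HS}.\tag{1.4}$$
The number $\omega$ measures a magnetic field. The number $\delta$ measures the failure of the fluctuation-dissipation relation. Let $v_*(c,\sigma)$ be the infimum of those $v\ge0$ for which $v(V)>v$ implies exponential ergodicity.

If $\delta>0$, a well chosen periodic corrugation of the potential exerts a nonzero mean force. Condition (1.3) does not restrict corrugations in tangential directions, so they can drive the particle around the origin. If $\omega>0$, this rotation creates an outward force, which may exceed $v(V)$.

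Section 2 fixes the hypotheses. Section 3 bounds $v_*$ from above. Section 4 computes the mean force, and Section 5 uses it to bound $v_*$ from below. Section 6 contains the statistical results and a comparison with earlier work.

Our main result is
$$\frac{\omega\delta}{C_{\mathcal K}}\le v_*(c,\sigma)\le\|c_s\|^{1/2}\,\omega\delta.\tag{1.5}$$
The upper bound always holds. The lower bound holds on any compact set $\mathcal K$ of coefficients if $d\ge3$, and on any such set containing no scalar $c$ if $d=2$. Up to constants, the same threshold separates almost parametric estimation of the invariant density from the failure of uniform consistency (Theorem 6.1). Above the upper bound we also prove, for constant $c$, the bound on joint densities left open in Section 5.2 of Cattiaux et al. (2015).

## 2. HYPOTHESES AND TOOLS.

Throughout, $\sigma$ is symmetric positive definite and $c$ is constant with $c_s$ positive definite. We call $V$ *admissible* if it is smooth and bounded below, it and its first three derivatives grow at most polynomially, and (1.3) holds. This is $\mathcal H_1$ for constant damping. The lower bound uses the following assumption.

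**Hypothesis $\mathcal H_{\mathcal K}$:** $\mathcal K$ is a compact set of such pairs $(c,\sigma)$. Either $d\ge3$, or $d=2$ and no $c$ occurring in $\mathcal K$ is a multiple of the identity.

The generator is
$$L=L_0-\nabla V\cdot\nabla_y,\qquad L_0=y\cdot\nabla_x-cy\cdot\nabla_y+\operatorname{div}_y(a\nabla_y),$$
and $P_t$ is the semigroup. We write $\langle z\rangle=(1+|z|^2)^{1/2}$, and $T$ denotes the minimizer in (1.4). Constants $C,N$ may change from line to line. We use three known facts.

**(F1)** The process does not explode and is strong Feller. For $t>0$ its transition law is equivalent to Lebesgue measure and has a smooth density $p_t(z,z')$. This follows from the theorems of Girsanov and Hörmander; see Wu (2001) and Cattiaux et al. (2014).

**(F2)** (Harris' theorem; see Hairer, Mattingly and Scheutzow (2011).) Let $\Psi\ge0$ be finite and satisfy $P_t\Psi\le e^{-\eta t}\Psi+C$ with $\eta>0$. Suppose that $\sup\|P_1(z,\cdot)-P_1(z',\cdot)\|_{TV}<1$ on each sublevel set of $\Psi$. Then there is a unique invariant law $\mu$, $\mu(\Psi)<\infty$, and
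$$\|P_t(z,\cdot)-\mu\|_{TV}\le C'(1+\Psi(z))e^{-t/C'},$$
where $C'$ depends only on the bounds assumed. We call this conclusion *exponential ergodicity*. It implies exponential mixing in the stationary regime. The density of $\mu$ is written $p_V$.

**(F3)** (Golse, Imbert, Mouhot and Vasseur (2019); for the $L^1$ form, Guerand and Mouhot (2022).) Let $f\ge0$ satisfy $\partial_tf+y\cdot\nabla_xf\le\operatorname{div}_y(a\nabla_yf)+B\cdot\nabla_yf$, with $|B|\le1/r$, on
$$Q=\{t_0-r^2<t\le t_0,\ |x-x_0-(t-t_0)y_0|<r^3,\ |y-y_0|<r\}.$$
Then $f(t_0,x_0,y_0)\le C(d,a)\,r^{-4d-2}\int_Qf$.

Taking $1/r$ to be a large multiple of a power of $\langle z\rangle$, we get
$$f(t,z)\le C\langle z\rangle^N\sup_{t-1/2\le s\le t}\int_{|z'-z|\le1}f(s,z')\,dz',\qquad t\ge1,\tag{2.1}$$
for smooth $f\geq0$ with $\partial_tf\le Lf$ or $\partial_tf=L^*f$. In the first case change $y$ into $-y$. In the second multiply by $e^{-t\operatorname{tr}c}$.

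## 3. ERGODICITY ABOVE THE CRITICAL FORCE.

**Theorem 3.1.** *Let $V$ be admissible with $v(V)>\bar v:=\|c_s\|^{1/2}\omega\delta$. Then the process is exponentially ergodic, $\mu$ has an exponential moment, and*
$$\sup_{t\ge1}\ \sup_{z,z'}\ |p_V(z)p_t(z,z')-p_V(z)p_V(z')|<\infty.\tag{3.2}$$

**Remark 3.3.** The function $F$ below has the form introduced by Wu (2001). Using $e^F$ directly as a Lyapunov function leads to the same condition with $\|a^{1/2}\|_{HS}$ in place of $\delta$. We gain the factor $\delta$ by working in $L^q(e^{-F}dz)$ with $q$ large. ♢

*Proof.* **First step: a weighted estimate.** Normalize $\min V=0$ and set $\beta=1/T$. For $\varepsilon,R>0$ and $\nu\in(0,1)$ define
$$H=\tfrac12|y|^2+V,\quad U=(R^2+x\cdot c_sx)^{1/2},\quad G=x/U,\quad F=\beta H+\varepsilon(G\cdot y+U),$$
$$\zeta=\sqrt\beta\,c_s^{1/2}y-\frac{\varepsilon}{2\sqrt\beta}\,c_s^{-1/2}c_aG,\qquad J=-2a\nabla_yF+2\nu a^{1/2}\zeta .$$
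For $0\le\varphi\in C_c^\infty$, let $P^\varphi_t$ be the semigroup killed at rate $\varphi$. Take $0\le f\in C_c^\infty$ and $u=P^\varphi_tf$, which is bounded and smooth. For an even integer $q$, the chain rule and Young's inequality give
$$\partial_tu^q\le(L+J\cdot\nabla_y)u^q+\Big(\frac{q}{4(q-1)}J\cdot a^{-1}J-q\varphi\Big)u^q .$$
Integrate against $e^{-F}$ and move all derivatives onto this weight. This is legitimate because the weight decays exponentially and the coefficients grow polynomially. We obtain
$$\frac d{dt}\int u^qe^{-F}\le\int(\Omega-q\varphi)u^qe^{-F},\qquad \Omega=e^F(L+J\cdot\nabla_y)^*e^{-F}+\frac{q\,J\cdot a^{-1}J}{4(q-1)} .$$
We have $\nabla U=c_sG$ and
$$\nabla_yF\cdot a\nabla_yF+J\cdot\nabla_yF+\tfrac14J\cdot a^{-1}J=\nu^2|\zeta|^2.$$
Therefore
$$\begin{aligned}\Omega={}&-(1-\nu^2)|\zeta|^2+\big[\operatorname{tr}c_s+\beta\operatorname{tr}a-2\nu\sqrt\beta\operatorname{tr}(a^{1/2}c_s^{1/2})\big]\\&+\frac{\varepsilon^2}{4\beta}|c_s^{-1/2}c_aG|^2-\varepsilon G\cdot\nabla V+\varepsilon\,y\cdot DG\,y+\frac{J\cdot a^{-1}J}{4(q-1)} .\end{aligned}$$

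At $\nu=1$ the bracket equals $\beta\delta^2$. Moreover $|c_s^{-1/2}c_aG|\le\omega$ and $\liminf G\cdot\nabla V\ge v(V)\|c_s\|^{-1/2}$. Since $v(V)>\bar v$, we can choose $\varepsilon$ with
$$\beta\delta^2+\frac{\varepsilon^2\omega^2}{4\beta}<\varepsilon\,v(V)\|c_s\|^{-1/2}.$$
The last two terms of $\Omega$ are at most $C(R^{-1}+q^{-1})(1+|\zeta|^2)$. Choose $\nu$ close to $1$, and then $R$ and $q$ large. Outside a compact set, $\Omega$ is then below a negative constant. Hence, for suitable $\varphi$ and $\eta>0$,
$$\|P_t^\varphi f\|_{L^q(e^{-F})}\le e^{-2\eta t}\|f\|_{L^q(e^{-F})}.\tag{3.4}$$

**Second step: a Lyapunov function.** Let $\psi=e^{\varepsilon_0H}$, with $\varepsilon_0$ so small that $\psi\in L^q(e^{-F})$ and $L\psi\le C\psi$. Then
$$P_t^\varphi\psi(z)\le e^{-2\eta t}\exp(C\langle z\rangle^N).$$
For $t\le1$ this follows from $L\psi\le C\psi$. For $t\ge1$ it follows from (2.1), (3.4) and monotone convergence.

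So $\Psi=\int_0^\infty e^{\eta t}P^\varphi_t\psi\,dt$ is locally bounded, and $P^\varphi_t\Psi\le e^{-\eta t}\Psi$. Duhamel's formula $P_t=P^\varphi_t+\int_0^tP_{t-s}\,\varphi P^\varphi_s\,ds$ yields
$$P_t\Psi\le e^{-\eta t}\Psi+C,\qquad P_t\psi(z)\le e^{-2\eta t}\exp(C\langle z\rangle^N)+C.\tag{3.5}$$
Since $LH\ge-CH$ and $\psi\ge\varepsilon_0H$, we have $\Psi\ge H/C$, so the sublevel sets of $\Psi$ are bounded. By (F1), the laws $P_1(z,\cdot)$ are mutually equivalent and depend continuously on $z$ in total variation. Thus (F2) applies. Letting $t\to\infty$ in (3.5) gives $\mu(\psi)<\infty$.

**Third step: the joint density.** We have $\langle z\rangle\le C(1+H)$. By (2.1), (3.5) and Jensen's inequality, for $t\ge1$,
$$p_t(z,z')\le C\sup_s\mathbb E_z\langle Z_s\rangle^N\le C\langle z\rangle^{N'}.$$
Also $p_V(z)\le Ce^{-|z|/C}$, by (2.1) and the exponential moment. These two bounds give (3.2). □

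## 4. THE MEAN FORCE OF A PERIODIC POTENTIAL.

In this section $\mathcal H_{\mathcal K}$ holds and constants are uniform over $\mathcal K$. Let $S$ solve $cS+Sc^T=2a$, and put
$$M=c^{-1},\qquad R(t)=\int_0^te^{-uc}du,\qquad Q(t)=\int_0^tR(u)S\,du,\qquad D=MaM^T.$$
The symmetric parts of $M$ and $MS$ are $Mc_sM^T$ and $D$. The quantities $\delta$, $\|a-Tc_s\|$, $\|S-TI\|$ and $\operatorname{dist}(S,\mathbb RI)$ are comparable.

### 4.1. The cell problem.

Let $\mathbb B$ be the Banach space of functions $\chi$ for which $\chi/\langle y\rangle$, $\nabla_x\chi$, $\nabla_y\chi$ and $\nabla_y^2\chi$ are bounded and continuous.

**Lemma 4.1.** *Let $w(x)$ be a real trigonometric polynomial with frequencies in a discrete subgroup $\Lambda$ of $\mathbb R^d$. There are $p_0>0$ and an analytic map $(\alpha,p)\mapsto(\mathcal F,\chi)\in\mathbb R^d\times\mathbb B^d$, defined for $\alpha\in\mathbb R$, $p\in\mathbb R^d$ with $|\alpha|,|p|\le p_0$ and vanishing at $\alpha=0$, such that*
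$$\big(L_0-(p+\alpha\nabla w)\cdot\nabla_y\big)\chi=\mathcal F+\alpha\nabla w.\tag{4.2}$$
*Moreover $\mathcal F\in\operatorname{span}\Lambda$ and $|\mathcal F|+\|\partial_p\mathcal F\|\le C|\alpha|$. The function $\mathcal F(\cdot,0)$ extends holomorphically to $|\alpha|\le2p_0$, where it is bounded by $C\delta$. The constants depend on $w$ only through an upper bound for $\sum(1+|k|)^2|\hat w_k|$ and a lower bound for the norms in $\Lambda\setminus\{0\}$.*

*Proof.* Write $e_{k,\xi}=e^{i(k\cdot x+\xi\cdot y)}$. Let $\mathbb A$ be the Banach algebra of functions $\int e_{k,\xi}\,dm$, where $m$ is a complex measure on $\Lambda\times\mathbb R^d$, with norm $\int(1+|k|)\,d|m|$. The semigroup of $L_0$ acts by
$$P^0_te_{k,\xi}=e^{-I_t}e_{k,\xi_t},\qquad\xi_t=e^{-tc^T}\xi+R(t)^Tk,\qquad I_t=\int_0^t\xi_u\cdot a\xi_u\,du .$$
The quadratic form $(k,\xi)\mapsto I_1$ is positive definite, so $I_{t+1}-I_t\ge(|k|^2+|\xi_t|^2)/C$. Consequently
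$$\int_0^\infty\big(\mathbf 1_{k\ne0}+|\xi_t|+|\xi_t|^2\big)e^{-I_t}dt\le C.\tag{4.3}$$
Indeed, the last term is at most $C\int e^{-I}dI$, and the first is controlled by the linear growth of $I_t$. The middle term follows by Cauchy–Schwarz, except when $k=0$ and $t\ge1$. There the integrand is at most $e^{-t/C}|\xi|e^{-|\xi|^2/C}$.

Let $\pi$ denote averaging in $x$ and integration in $y$ against $\mathcal N(0,S)$. Define $\mathcal Ge_{k,\xi}=\int_0^\infty(P^0_t-\pi)e_{k,\xi}\,dt$, and extend $\mathcal G$ to $\mathbb A$ by integration. By (4.3), $\nabla_y\mathcal G$ is bounded on $\mathbb A$ and $\mathcal G:\mathbb A\to\mathbb B$ is bounded. (For $k=0$, use that $\mathcal Ge_{0,\xi}$ is centered and has a bounded gradient.) Also $L_0\mathcal Gf=\pi f-f$.

For small complex $(\alpha,p)$, the operator $\mathcal T=-(p+\alpha\nabla w)\cdot\nabla_y\mathcal G$ has norm at most $1/2$. Set
$$g=-\alpha(I-\mathcal T)^{-1}\nabla w,\qquad\chi=\mathcal Gg,\qquad\mathcal F=\pi g.$$
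This proves everything except the bound $C\delta$.

If $a=Tc_s$, integrate (4.2) over a period against the invariant density $\exp(-(|y|^2/2+\alpha w)/T)$. This gives $\mathcal F(\alpha,0)=0$ for real, and hence complex, $\alpha$. In general, replacing $a$ by $Tc_s$ changes $e^{-I_t}$ by at most $C\delta e^{-I_t/C}$. By the proof of (4.3), it changes $\nabla_y\mathcal G$ and $\pi$ by at most $C\delta$ in operator norm. The bound follows. □

### 4.2. The mean force has order $\delta$.

**Proposition 4.4.** *Let $(c,\sigma)\in\mathcal K$ and $\delta>0$. There are orthonormal vectors $e,\tau$, a number $m\in[\delta/C,C\delta]$ and a trigonometric polynomial $w$ with frequencies orthogonal to $e$, with the following property. For each rotation $O$, Lemma 4.1 applies to $w(O^Tx)$ with constants depending only on $\mathcal K$, and*
$$|\mathcal F(\alpha,0)-m\alpha^3\tau|\le C\delta\alpha^3\big(\|O-I\|+\alpha^2\big),\qquad0\le\alpha\le p_0.\tag{4.5}$$

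*Proof.* **First step: the cubic term.** Take nonzero vectors with $k_1+k_2+k_3=0$ and $k_i\ne\pm2k_j$, generating a discrete group. Let $w=2\sum_j\sin(k_j\cdot x)$ and $p=0$.

The function $\nabla w$ is even and centered, while $\mathcal T$ reverses parity in $(x,y)$. By Cauchy's estimates,
$$\mathcal F(\alpha,0)=-\alpha^3\pi\big[(\nabla w\cdot\nabla_y\mathcal G)^2\nabla w\big]+O(\delta\alpha^5).$$
The only triples of frequencies with sum zero are the orderings of $\pm(k_1,k_2,k_3)$. The formula for $P^0_t$ therefore gives $\mathcal F(\alpha,0)=2\alpha^3\Gamma+O(\delta\alpha^5)$, with
$$\Gamma=\sum k_3\int_0^\infty\!\!\int_0^\infty\big(k_3\cdot R(t)k_2\big)\big(k_3\cdot R(s+t)k_1+k_2\cdot R(s)k_1\big)\,\Theta\,ds\,dt.\tag{4.6}$$
The sum runs over the six orderings. Here $\Theta=\mathbb E\exp i(k_1\cdot X_0+k_2\cdot X_s+k_3\cdot X_{s+t})$, computed for $V=0$ and stationary velocity. Since $\mathbb E\,Y_tY_0^T=e^{-tc}S$,
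$$\begin{aligned}\log\Theta&=k_3\cdot Q(t)k_2+k_2\cdot Q(s)k_1+k_3\cdot Q(s+t)k_1\\&=-t\,k_3\cdot Dk_3-s\,k_1\cdot Dk_1+O(|k_1|^2+|k_3|^2).\end{aligned}\tag{4.7}$$
The second line uses $Q(s+t)-Q(s)-Q(t)=R(t)R(s)S$.

For any real $\beta$, write $R=\beta RS+R\Delta$ with $\Delta=I-\beta S$, and insert this in the second bracket of (4.6). The part containing $\beta RS$, multiplied by $\Theta$, is $\beta\,\partial_s\Theta$. Integrate it in $s$ and pair the orderings having the same last vector. As $\sum k_j=0$, we find
$$\begin{aligned}\Gamma={}&\beta\sum_jk_j\int_0^\infty k_j\cdot R(t)\Delta k_j\;e^{-k_j\cdot Q(t)k_j}dt\\&+\sum k_3\iint\big(k_3\cdot R(t)k_2\big)\big(k_3\cdot R(s+t)\Delta k_1+k_2\cdot R(s)\Delta k_1\big)\Theta\,ds\,dt .\end{aligned}\tag{4.8}$$

For $\beta=1/T$ we have $\|\Delta\|\le C\delta$. Thus $\Gamma$ and its first derivatives in the $k_j$ are $O(\delta)$ on compact sets of nonzero frequencies. It now suffices to find a triple lying in a hyperplane $e^\perp$, with uniform bounds as in Lemma 4.1, such that $|\Gamma|\ge\delta/C$. We then set $m\tau=2\Gamma$.

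**Second step: $d\ge3$.** Let $\theta_1>\theta_2$ be the extreme eigenvalues of $c_s^{-1}a$. Then $\theta_1-\theta_2\ge\delta/C$. Choose $f_1,f_2$ orthonormal for $Mc_sM^T$, with $f_i\cdot Df_j=\theta_i\mathbf 1_{i=j}$. Put
$$k_1=f_1+f_2,\qquad k_2=f_1-f_2,\qquad k_3=-2f_1,\qquad T_j=\frac{k_j\cdot Dk_j}{k_j\cdot Mk_j}.$$
Then $\mathbf k:=\sum T_jk_j=(\theta_2-\theta_1)f_1$. Apply (4.6) to $(\varepsilon k_j)$ and rescale $s,t$ by $\varepsilon^{-2}$. By (4.7), as $\varepsilon\to0$,
$$\frac\Gamma\varepsilon\to\frac1{T_1T_2T_3}\Big(\mathbf k-\sum_jk_j\frac{k_j\cdot M\mathbf k}{k_j\cdot Mk_j}\Big)=\frac{\theta_1-\theta_2}{T_1T_2T_3}\big(f_1+(f_2\cdot Mf_1)f_2\big).$$
The limit has norm at least $\delta/C$. By (4.8), $\Gamma/\varepsilon$ is a linear expression in $\Delta$ whose coefficients converge uniformly over $\mathcal K$. The error is therefore $o(1)\delta$, and a fixed small $\varepsilon$ works. Take $e$ orthogonal to $f_1$ and $f_2$.

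**Third step: $d=2$, choice of a direction.** The frequencies must now be collinear. Consider the quartic
$$\mathcal P_S(k)=(k\cdot k)(k\cdot MSk)-(k\cdot Mk)(k\cdot Sk).$$
It is linear in $S$ and vanishes when $S$ is scalar. Conversely, suppose $\mathcal P_S\equiv0$. Evaluating at $k=(1,i)$ shows that either $S$ or the symmetric part of $M$ is scalar. In the second case $M=m_1I+m_2J_0$, where $J_0$ is the rotation by $\pi/2$ and $m_2\ne0$ by $\mathcal H_{\mathcal K}$. Then $k\cdot J_0Sk\equiv0$, and again $S$ is scalar. By compactness, some unit vector $\ell$ satisfies $|\mathcal P_S(\ell)|\ge\delta/C$.

Take $\beta=\ell\cdot M\ell/\ell\cdot MS\ell$, for which still $\|\Delta\|\le C\delta$. Define
$$r=\ell\cdot R\ell,\qquad q=\ell\cdot Q\ell,\qquad\rho(t)=r(t)-\beta q'(t)=-\ell\cdot Me^{-tc}\Delta\ell .$$
Then $|\rho(t)|\le C\delta e^{-t/C}$, $\rho(0)=0$ and $\rho'(0)=\mathcal P_S(\ell)/\ell\cdot D\ell$. By Cayley–Hamilton, $\rho''+(\operatorname{tr}c)\rho'+(\det c)\rho=0$. Hence
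$$\Big|\int_0^\infty t\rho(t)\,dt\Big|=\frac{|\rho'(0)|\operatorname{tr}c}{(\det c)^2}\ge\frac\delta C.\tag{4.9}$$

**Fourth step: $d=2$, the collinear limit.** Take $k_j=n_j\ell$ with $\{n_j\}=\{\varepsilon,\,n-\varepsilon/2,\,-n-\varepsilon/2\}$. Let $\varepsilon\to0$ with $n>0$ fixed and $n/\varepsilon\in\mathbb N+\frac12$. Write $E=e^{-n^2q}$ and $\bar\rho(t)=\int_0^t\rho$.

Divide the $\ell$-component of (4.8) by $n_1n_2n_3\sim-\varepsilon n^2$. Its first line tends to
$$\frac\beta{n^2}\frac d{dn}\Big(n^3\int\rho E\Big)=\beta\int(3-2n^2q)\rho E.$$
Its second line is $\sum n_3\iint r(t)\big(n_3\rho(s+t)+n_2\rho(s)\big)\Theta$. By (4.7) and dominated convergence, the orderings with $n_1=\varepsilon$ and those with $n_2=\varepsilon$ contribute respectively
$$-2n^2\int(\beta q'+\rho)\bar\rho E\qquad\text{and}\qquad2n^2\int(\beta q+\bar\rho)\rho E .$$

When $n_3=\varepsilon$, the term containing $\rho(s+t)$ is $O(\varepsilon^2\delta)$. For the other term let $j=q(s+t)-q(t)=O(s)$, so that $\Theta=\exp(-\varepsilon^2q(t)+n_1n_2q(s)+\varepsilon n_1j)$. Summing over the two orderings,
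$$\sum n_2e^{\varepsilon n_1j}=-\varepsilon+2\varepsilon n_1n_2\,j+O(\varepsilon^2s^2e^{C\varepsilon s}).$$
After rescaling $t$ by $\varepsilon^{-2}$ we have $j\to q'(\infty)s$, and this contribution tends to
$$-\beta\int\big(1+2n^2q'(\infty)s\big)\rho(s)E(s)\,ds .$$

Add the four limits and use $n^2\int q'\bar\rho E=\int\rho E$. All terms but one cancel:
$$\frac{\ell\cdot\Gamma}{n_1n_2n_3}=-2n^2(\ell\cdot M\ell)\int_0^\infty t\rho(t)e^{-n^2q(t)}dt+o(1)\delta .$$
The error is uniform over $\mathcal K$, because every integrand has a factor $\rho$ and $|\rho(t)|\le C\delta e^{-t/C}$. The last integral differs from the one in (4.9) by at most $Cn^2\delta$. Fixing $n$ small, and then $\varepsilon$ small, gives $|\Gamma|\ge\delta/C$. Take $e\perp\ell$. □

## 5. TRANSIENCE BELOW THE CRITICAL FORCE.

**Theorem 5.1.** *Assume $\mathcal H_{\mathcal K}$. There is a constant $C_{\mathcal K}$ such that, for each $(c,\sigma)\in\mathcal K$ with $\omega\delta>0$, some admissible $V$ has the following properties.*

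1. *Its derivatives of each positive order are bounded, and $v(V)\ge\omega\delta/C_{\mathcal K}$.*
2. *From every starting point, $|Z_t|\to\infty$ almost surely, and $\liminf|X_t|/t>0$ with positive probability.*

*The second property persists if $V$ is modified smoothly on a compact set.*

**Corollary 5.2.** *For a given pair $(c,\sigma)$ in any dimension, the following are equivalent:*

*(a) every admissible potential yields an invariant probability;*

*(b) every admissible potential yields exponential ergodicity;*

*(c) $c=c^T$, or $\sigma^2$ is proportional to $c+c^T$.*

*Under $\mathcal H_{\mathcal K}$, the bounds (1.5) hold.*

Indeed, (c) says that $\omega\delta=0$, and Theorem 3.1 then gives (b). If (c) fails, then $d\ge2$ and $c$ is not scalar, so Theorem 5.1 applies to $\mathcal K=\{(c,\sigma)\}$.

**Remark 5.3.** In $\mathbb R^3$, take $cy=y+\mathsf B\times y$ and $\sigma=\operatorname{diag}(1,1,1+\epsilon)$. Then $v_*\asymp|\mathsf B||\epsilon|$ for $|\mathsf B|,|\epsilon|\le1/2$. The magnetic field and the anisotropy are each harmless alone. Together, however weak, they invalidate the drift condition. ♢

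*Proof of Theorem 5.1.* Take $e,\tau,m,w$ from Proposition 4.4, and write $|x|_s=(x\cdot c_sx)^{1/2}$. Constants $C$ depend only on $\mathcal K$. Constants $C'$ may depend on the whole construction. The small parameter $r$ will depend only on $\mathcal K$.

**First step: a spiral.** Choose unit vectors with $\xi_1\cdot c_a\xi_2=\|c_a\|$. The alternating sum of $e'\cdot c_a\tau'$ over $e'\in\{e,e+r\xi_1\}$ and $\tau'\in\{\tau,\tau+r\xi_2\}$ is $r^2\|c_a\|$. So one of these pairs has $|e'\cdot c_a\tau'|\ge r^2\|c_a\|/4$.

Apply Gram–Schmidt for $|\cdot|_s$ to this pair, obtaining $e_1,e_2$. Choose the sign of $e_2$ so that $e_1\cdot c_ae_2=-2\kappa<0$. Then $r^2\omega/C\le\kappa\le C$. Define
$$\mathbf n(\theta)=e_1\cos\theta+e_2\sin\theta,\qquad\gamma(\theta)=e^{\kappa\theta}\mathbf n(\theta),\qquad\mathbf t=\kappa\mathbf n+\mathbf n',\qquad\lambda=e^{2\pi\kappa}.$$
We have $\gamma'=e^{\kappa\theta}\mathbf t$ and
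$$\mathbf n\cdot c\,\mathbf t=-\kappa.\tag{5.4}$$
Thus moving outward along $\gamma$ requires an inward radial force.

For $0\le\theta\le r$, the direction of $\mathbf n(\theta)$ is within $Cr$ of $e$, and $|\tau\cdot\mathbf t(\theta)|\ge1/C$. Replacing $(w,\tau)$ by $(-w,-\tau)$ if necessary, we assume $\tau\cdot\mathbf t\ge1/C$ there.

**Second step: the force along the spiral.** Split $[0,r]$ into $J$ equal intervals $I_i$ with midpoints $\theta_i$. Choose rotations $O_i$ with $O_ie$ parallel to $\mathbf n(\theta_i)$ and $\|O_i-I\|\le Cr$. Let $w_i=w(O_i^T\cdot)$, with mean force $\mathcal F_i$ and corrector $\chi_i$. Both are taken to be zero for all $p$ when $\alpha=0$.

Let $\alpha:\mathbb R\to[0,r]$ be smooth and $2\pi$-periodic, supported modulo $2\pi$ in the interiors of the $I_i$, and equal to $r$ on half of each $I_i$. For a small speed $\nu>0$, define $p(\theta)$ by
$$p=\mathcal F_i(\alpha(\theta),p)-\nu c\,\mathbf t(\theta),\qquad\theta\in I_i+2\pi\mathbb Z,\tag{5.5}$$
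and by $p=-\nu c\,\mathbf t$ elsewhere. For small $r$ and $\nu$, the right side of (5.5) is a contraction of $\{|p|\le p_0/2\}$. So $p$ is well defined, smooth and periodic.

Lemma 4.1 and (4.5) give $|p-m\alpha^3\tau|\le Cr\delta\alpha^3+C\nu$. We now fix $r$ so small that
$$p\cdot\mathbf t\ge\delta\alpha^3/C-C\nu,$$
and that $M(I-\partial_p\mathcal F_i)$ has a uniformly positive definite symmetric part for $\alpha\le r$.

The periodic function
$$g(\theta)=\frac1{1-e^{-2\pi\kappa}}\int_0^{2\pi}e^{-\kappa s}(p\cdot\mathbf t)(\theta-s)\,ds$$
satisfies $(e^{\kappa\theta}g)'=p\cdot\gamma'$. The integral is at least $\delta r^4/C-C\nu$. We can therefore fix $\nu=\delta/C_1$, with $C_1$ depending only on $\mathcal K$, so that $g\ge\nu\kappa$.

Finally $\mathcal F_i\perp\mathbf n(\theta_i)$, so (5.4) gives $p\cdot\mathbf n=\nu\kappa+O(1/J)$. Fix $J$ so large that this error, and the $O(1/J)$ error in the next step, are at most $\nu\kappa/8$.

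**Third step: the potential.** Say that a function has *degree $j$* if $f(\lambda x)=\lambda^jf(x)$. Modulo dilation by $\lambda$, the spiral is an embedded circle. Hence the nearest point $\gamma(\theta(x))$ depends smoothly on $x$ in a tube where
$$h(x)=e^{-\kappa\theta(x)}|x-\gamma(\theta(x))|$$
is small. In this tube set
$$V_2(x)=e^{\kappa\theta}g(\theta)+p(\theta)\cdot(x-\gamma(\theta))+\Upsilon e^{\kappa\theta}h^2,\qquad\theta=\theta(x).$$
The constant $\Upsilon$ is chosen in the next step, independently of the cutoffs below. The function $V_2$ has degree one, and $\nabla V_2(\gamma(\theta))=p(\theta)$. So $x\cdot\nabla V_2\ge\frac34\nu\kappa|x|_s$ in a thinner tube.

Extend $\mathbf n(\theta)\mapsto g(\theta)$ to a smooth function on $\{|x|_s=1\}$ that is at least $\nu\kappa$. Let $V_1$ be its positively $1$-homogeneous extension. Then $x\cdot\nabla V_1\ge\nu\kappa|x|_s$. The functions $V_1$ and $V_2$ agree on the spiral, so $|V_2-V_1|\le C'h|x|$. Also $|\nabla h|\le C'/|x|$.

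Choose a cutoff $0\le\zeta\le1$, equal to $1$ near $0$, with $\zeta(h)$ supported in the thinner tube. We can make $\sup|h\zeta'(h)|$ arbitrarily small, because $\int_0dh/h=\infty$. Then $V_0=V_1+\zeta(h)(V_2-V_1)$ has degree one and satisfies
$$x\cdot\nabla V_0\ge\tfrac12\nu\kappa|x|_s.$$

With a second cutoff $\zeta_1$, equal to $1$ near $0$, define
$$\alpha_i(x)=\alpha(\theta(x))\,\mathbf 1_{\theta(x)\in I_i+2\pi\mathbb Z}\,\zeta_1(h(x)),\qquad V=V_0+\sum_i\alpha_iw_i,$$
and smooth $V$ near the origin. The $\alpha_i$ are smooth, have degree zero, and have disjoint supports.

Recall that $\nabla w_i\perp\mathbf n(\theta_i)$. If $\zeta_1$ has small enough support, then $|\nabla V_0|<p_0$ and $x\cdot\nabla w_i/|x|_s=O(1/J)$ on the support of $\alpha_i$. Since $\nabla\alpha_i=O(1/|x|)$,
$$\liminf_{|x|\to\infty}\frac{x\cdot\nabla V}{|x|_s}\ge\frac{\nu\kappa}4.$$
All derivatives of $V$ of positive order are bounded. As $\nu\kappa\ge r^2\omega\delta/(CC_1)$, the first assertion follows.

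**Fourth step: stability of the averaged motion.** Consider the smooth vector field of degree zero
$$\bar B(x)=M\Big(\sum_i\mathcal F_i(\alpha_i(x),\nabla V_0(x))-\nabla V_0(x)\Big).$$
Its flow satisfies $\Phi_{\lambda t}(\lambda x)=\lambda\Phi_t(x)$. By (5.5), $\bar B(\gamma)=\nu\mathbf t$. So the spiral is an orbit, and $\Phi_{t_*}(e_1)=\lambda e_1$ for $t_*=(\lambda-1)/(\nu\kappa)$.

Let $\Pi$ be the orthogonal projection onto $\mathbf t^\perp$. Along the spiral,
$$D\bar B=e^{-\kappa\theta}\big(A(\theta)-2\Upsilon M(I-\partial_p\mathcal F_i)\Pi\big),$$
where $A$ is periodic and independent of $\Upsilon$ and of the cutoffs. For large $\Upsilon$, the quadratic form of $D\bar B$ is therefore nonpositive on $\mathbf t^\perp$.

The vector $\nu\mathbf t$ solves the linearized equation $\dot\xi=D\bar B\,\xi$. Hence every solution satisfies
$$\frac d{dt}|\Pi\xi|^2=2\,\Pi\xi\cdot D\bar B\,\Pi\xi\le0 .$$
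Thus $D\Phi_{t_*}(e_1)$ fixes $\mathbf t(0)$ and has norm at most one on the quotient by this vector. So $e_1$ is a fixed point of $\lambda^{-1}\Phi_{t_*}$ with spectral radius at most $1/\lambda<1$.

It follows that there are a compact neighbourhood $\mathcal U$ of $e_1$ and $\eta>0$ such that the $\eta$-neighbourhood of $\Phi_{t_*}(\mathcal U)$ lies in $\lambda\mathcal U$, and $|\Phi_t|\ge2\eta$ on $\mathcal U$ for $0\le t\le t_*$.

**Fifth step: escape.** Define the corrected position
$$\mathcal X(x,y)=x+M\Big(y+\sum_i\chi_i\big(x,y;\alpha_i(x),\nabla V_0(x)\big)\Big).$$
The gradients of the parameters $\alpha_i$ and $\nabla V_0$ are $O(1/|x|)$. By Lemma 4.1, for large $|x|$,
$$|\mathcal X-x|\le C'\langle y\rangle,\qquad|\nabla_y\mathcal X|\le C',\qquad|L\mathcal X-\bar B(x)|\le C'\langle y\rangle^2/|x|.\tag{5.6}$$

Start at $(\lambda^{j_0}e_1,0)$, and put $t_{j_0}=0$, $t_{j+1}=t_j+\lambda^jt_*$. Since $\nabla V$ is bounded, variation of constants gives $\mathbb E\sup_{[t,t+1]}|Y|^2\le C'$, uniformly in $t$ and $j_0$.

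On the event $\{X_{t_j}\in\lambda^j\mathcal U\}$, stop the process at $t_{j+1}$ or when $|X_t-\Phi_{t-t_j}(X_{t_j})|$ reaches $\eta\lambda^j$. Itô's formula, (5.6) and Doob's inequality give, on this event and up to this time,
$$\mathbb E\sup_t\Big|X_t-X_{t_j}-\int_{t_j}^t\bar B(X_s)\,ds\Big|\le C'\lambda^{j/2}.$$
In the region concerned, $\|D\bar B\|\le C'\lambda^{-j}$. By the inequalities of Gronwall and Markov, the distance $\eta\lambda^j$ is reached with probability at most $C'\lambda^{-j/2}$. If it is not reached, then $X_{t_{j+1}}\in\lambda^{j+1}\mathcal U$ and $|X_t|\ge\eta\lambda^j$ on $[t_j,t_{j+1}]$.

For large $j_0$ these probabilities sum to less than one. So the event $\mathcal E=\{\liminf|X_t|/t>0\}$ has positive probability. This argument uses $\nabla V$ only outside an arbitrarily large ball.

The function $u(z)=\mathbb P_z(\mathcal E)$ satisfies $u=P_1u$, so by (F1) it is continuous and everywhere positive. Lévy's zero-one law gives $u(Z_t)\to0$ almost surely outside $\mathcal E$, which forces $|Z_t|\to\infty$ there. On $\mathcal E$ the same conclusion is immediate. □

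## 6. CONSEQUENCES FOR ESTIMATION AND COMMENTS.

### 6.1. The minimax risk on both sides of the threshold.

Let $\mathcal V=\mathcal V(v,R_0,(m_j))$ be the set of smooth potentials with $\|\nabla^jV\|_\infty\le m_j$ for $j\ge1$ and $x\cdot\nabla V\ge v|x|$ for $|x|\ge R_0$. Let $\mathcal V_e\subset\mathcal V$ consist of those giving an exponentially ergodic process. We take $Z_0=0$, as allowed in Section 5.1 of Cattiaux et al. (2015), and fix $z=(x,y)$.

**Theorem 6.1.**

*(a) If $v>\|c_s\|^{1/2}\omega\delta$, then $\mathcal V_e=\mathcal V$. For each $\vartheta\in(0,1/2)$, the kernel, bandwidths and steps in (1.2) can be chosen so that*
$$\sup_{V\in\mathcal V}\mathbb E^V|\hat p_n(z)-p_V(z)|\le Cn^{-\vartheta}.$$

*(b) Assume $\mathcal H_{\mathcal K}$, $(c,\sigma)\in\mathcal K$ and $0<v<\omega\delta/C_{\mathcal K}$. There are $R_0$, $(m_j)$ and $\epsilon>0$ such that, for every $t<\infty$ and all estimators $\hat p,\hat f$ based on the whole path $(Z_s)_{s\le t}$,*
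$$\sup_{V\in\mathcal V_e}\mathbb E^V|\hat p-p_V(z)|\ge\epsilon,\qquad\sup_{V\in\mathcal V_e}\mathbb E^V|\hat f-\nabla V(x)|\ge\epsilon .$$

*Proof.* (a) The constants in (2.1) and (3.5), and the bounds on $\Psi$, depend on $V$ only through $v,R_0,m_1$. Girsanov's theorem and Cauchy–Schwarz give $P_1(z',A)\ge P_1^0(z',A)^2/C$, so the total variation condition in (F2) is uniform as well. By (2.1), $p_1(\cdot,z'')\le C$ for bounded $z''$. Together with (F2), this gives
$$|p_t(z',z'')-p_V(z'')|\le Ce^{-t/C},\qquad t\ge1,$$
uniformly over $\mathcal V$ and over $z',z''$ in a compact set. Hörmander's interior estimates bound each derivative of $p_V$ near $z$, uniformly over $\mathcal V$.

Take $b_i=i^{-(1-2\vartheta)/(2d)}$ and a smooth compactly supported kernel of high order. First replace the difference quotient in (1.2) by $Y_i$. The $i$th summand then has variance $O(b_i^{-2d})$ and bias $O(i^{-\vartheta})$. Distinct summands have covariance $O(e^{-|i-j|/C})$. The risk is therefore $O(n^{-\vartheta})$. Restoring the difference quotient costs at most $Cn^{-1}\sum_ib_i^{-2d-1}h_i^{1/2}$, which is $O(n^{-1/2})$ for $h_i=i^{-4}/4$.

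(b) Let $V$ be given by Theorem 5.1, and let $V^0=v_0\langle\cdot\rangle$ with $v_0>\max(v,\bar v)$. Let $\zeta_R=\zeta(|\cdot|/R)$, where $\zeta$ is smooth and nondecreasing, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. Choose $C_0$ with $|V-V^0|\le C_0R$ on the ball of radius $2R$, for all $R\ge1$. For $R'\ge2R$ put
$$V_{R,R'}=V^0+\zeta_R\,(V-V^0+C_0R)+\zeta_{R'}\,(V^0-V+C_0R').$$
The derivatives of the cutoffs contribute nonnegatively to the radial derivative. Hence these potentials and $V^0$ lie in one class $\mathcal V$, and by Theorem 3.1 they lie in $\mathcal V_e$. The potential $V_{R,\infty}$, obtained by dropping the last term, gives a transient process by Theorem 5.1.

Fix $R$ and let $R'\to\infty$. On continuous compactly supported functions, the semigroups converge locally uniformly to that of $V_{R,\infty}$. Any vague limit of the invariant laws is therefore a finite subinvariant measure for the transient process. By conservation of mass it is invariant, and by transience it is zero. Then (2.1) gives $p_{V_{R,R'}}(z)\to0$.

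The path laws on $[0,t]$ under $V^0$ and $V_{R,R'}$ differ in total variation by at most $\mathbb P^{V^0}(\sup_{s\le t}|X_s|\ge R)$, which tends to zero as $R\to\infty$. For any two laws and target values,
$$\mathbb E_0|\hat\theta-\theta_0|+\mathbb E_1|\hat\theta-\theta_1|\ge|\theta_0-\theta_1|\big(1-\|\mathbb P_0-\mathbb P_1\|_{TV}\big).\tag{6.2}$$
So the first supremum is at least $p_{V^0}(z)/2$. This is positive: the inequality $L^*p_{V^0}-(\operatorname{tr}c)p_{V^0}\le0$ and the strong maximum principle would propagate a zero to the whole space, since (1.1) is controllable.

For the force, take $\phi\in C_c^\infty(\mathbb R^d)$ with $\nabla\phi(x)\ne0$. For some $t_0$, the event that $X$ avoids the support of $\phi$ after time $t_0$ has positive probability under $V$. On this event the laws of the *infinite* path under $V$ and $V+\phi$ are equivalent, by Girsanov's theorem on $[0,t_0]$ and the Markov property. Their total variation distance is thus $1-\epsilon_1$ for some $\epsilon_1>0$.

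Join each of $V$ and $V+\phi$ to $V^0$ at radius $R'$ as above, enlarging $C_0$, $R_0$ and $(m_j)$ once. The resulting potentials lie in $\mathcal V_e$. As $R'\to\infty$, their path laws on $[0,t]$ converge in total variation to those of $V$ and $V+\phi$. By (6.2), the second supremum is at least $\epsilon_1|\nabla\phi(x)|/2$. □

### 6.2. Relation to earlier work.

Exponential ergodicity of damping Hamiltonian systems goes back to Wu (2001), whose method already handles symmetric $c$. What Theorem 3.1 adds is the product form of the threshold and the bound (3.2). Above the threshold, it supplies the mixing and moment properties on which Cattiaux et al. (2015) build their limit theorems.

Later work on rates lies outside the regime of Theorem 5.1. Delattre, Gloter and Yoshida (2022) take $d=1$, and the explicit hypotheses of Dexheimer and Strauch (2022) require $v(V)=\infty$. Our example also leaves untouched those criteria that assume $\|\nabla^2V\|\ll|\nabla V|$.

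The closest result we know on the loss of a stationary state is Hairer (2009). It concerns two oscillators, one of which receives noise but no friction. Here every velocity is uniformly damped and the force is bounded.

Directed motion in periodic potentials out of equilibrium is the ratchet effect, reviewed by Reimann (2002). Abdoli, Sommer, Löwen and Sharma (2022) study a trapped charged particle driven by two temperatures. The use of correctors comes from periodic homogenization (see Hairer and Pavliotis (2004)), and deducing transience from a fluid limit follows an idea of Meyn (1995). To our knowledge, the new points are the existence of a tangential ratchet of order $\delta$ for every pair covered by $\mathcal H_{\mathcal K}$, its embedding in a potential satisfying (1.3), and the resulting classification and bounds (1.5).

We have not determined the exact value of $v_*$, nor its order when $d=2$ and $c$ approaches a scalar matrix.
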